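# On sampling at any temperature from a black-box generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling at temperature $1/\alpha$ means drawing a label $x$ with probability proportional to $p_x^\alpha$. We study how many draws from an unknown distribution $p$ this requires. The optimal cost was recently found for integer $\alpha$, and we determine it for all other $\alpha>0$. For non-integer $\alpha>1$, we give an exact sampler with expected cost $O_\alpha(W)$, where $W=\sum_xp_x^{\alpha-1}/\sum_xp_x^\alpha$. Every exact sampler pays at least $(\lceil\alpha\rceil-\alpha)W$ on every non-degenerate $p$. With at most $k$ labels, we attain this lower bound up to $o(k)$. The optimal worst-case cost is then $(\lceil\alpha\rceil-\alpha+o(1))k$, even if a vanishing error is allowed. For $\alpha<1$ and error $\epsilon$, the optimal cost is $\Theta_\alpha(k^{1/\alpha}\epsilon^{1-1/\alpha})$.

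## 1 Introduction

Temperature is a standard way to control a generative model. Lowering it favours the likely outputs, and raising it favours the rare ones. When the model reports probabilities, one simply raises them to a power and normalizes. Implicit models, simulators and many deployed systems return only samples. The same restriction arises when the object of interest is a function of the output, such as the final answer of a long derivation. This leads to the following problem.

> *Given independent draws from an unknown discrete distribution $p$ and an exponent $\alpha>0$, output one label with probability proportional to $p_x^\alpha$, using as few draws as possible.*

For integer $\alpha$, one can draw $\alpha$ labels and repeat until they agree. Shao et al. [1] extended this method to real $\alpha>1$ for their likelihood-free language model. They require $\lfloor\alpha\rfloor$ draws to agree, and they handle the fractional part with a Bernoulli factory [3, 4]. Write
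$$Z_s=\sum_xp_x^s,\qquad W=Z_{\alpha-1}/Z_\alpha .$$
For non-integer $\alpha$, their expected cost is $\lfloor\alpha\rfloor/Z_\alpha+W$. On the uniform distribution over $k$ labels, the two terms have orders $k^{\alpha-1}$ and $k$.

A recent paper [2] settles the integer case. There the optimal cost is, up to a constant, the expected time until some label has appeared $\alpha$ times. On the uniform distribution this has order $k^{1-1/\alpha}$. That result covers the temperatures $1/2,1/3,\dots$, but not a temperature such as $0.7$ or $0.4$. To our knowledge, matching bounds were not known for any non-integer exponent. For $\alpha<1$, some assumption on $p$ is needed.

**Observation 1 (Impossibility without a support bound).** *Let $0<\alpha<1$ and $\epsilon<1/2$. No sampler that halts almost surely has total variation error at most $\epsilon$ on every finitely supported $p$.*

We consider three settings.

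1. In Section 3, $\alpha>1$ is not an integer and nothing is known about $p$. We show that the term $\lfloor\alpha\rfloor/Z_\alpha$ can be removed, and that the term $W$ is necessary on every instance.
2. In Section 4, the number of labels is also bounded. We find the optimal leading constant, which is $\lceil\alpha\rceil-\alpha$.
3. In Section 5, we give matching bounds for $\alpha<1$.

| Method | Exponent | Assumptions | Expected draws | References |
|---|---|---|---|---|
| Agreement and factory | non-integer $\alpha>1$ | none | $\lfloor\alpha\rfloor/Z_\alpha+W$ | [1] |
| Collisions | integer $\alpha\ge2$ | none | order of the first $\alpha$-fold collision time | [2] |
| Independent flags | non-integer $\alpha>1$ | none | $\Theta_\alpha(W)$ | Thms 1, 2 |
| Pilot-based | non-integer $\alpha>1$ | at most $k$ labels | $(\lceil\alpha\rceil-\alpha)W+o(k)$ | Thms 2, 3, 4 |
| Distinct labels | $0<\alpha<1$ | at most $k$ labels | $\Theta_\alpha(k^{1/\alpha}\epsilon^{1-1/\alpha})$ | Thm 5 |

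*Table 1: The first four samplers are exact. The last has error $\epsilon$, and its bound is for the worst case. All rows except the first have matching lower bounds.*

For a concrete comparison, take $\alpha=2.9$ and $p$ uniform on $k$ labels. The sampler of [1] uses order $k^{1.9}$ draws. Replacing its agreement step by the sampler of [2] gives order $k^{1.4}$. We show that the optimum is $(0.1+o(1))k$. For $1<\alpha<2$, the cost of [1] is already at most $2W$. In that range, our contributions are the lower bounds and the optimal constant.

A similar split between integer and non-integer orders is known for estimating Rényi entropy, that is, $Z_\alpha$. Acharya et al. [5] show that $O(k/\log k)$ draws suffice for this task, at fixed accuracy, when $\alpha>1$. Our lower bounds therefore show that, for non-integer $\alpha>1$, producing one tempered sample is harder than estimating its normalizing constant.

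## 2 Preliminaries and solution overview

Let $p$ have finite or countable support. Sums over $x$ range over this support. The target distribution is $q_x=p_x^\alpha/Z_\alpha$. We set
$$b=\lceil\alpha\rceil,\qquad\gamma=b-\alpha .$$
We write $(n)_j=n(n-1)\cdots(n-j+1)$ and $a_+=\max(a,0)$. The constants $c_\alpha,C_\alpha>0$ depend only on $\alpha$, and $C_\alpha$ may change from line to line.

Since $W=\sum_xq_x/p_x$, we have $W\ge1/\max_xp_x\ge1/\|p\|_\alpha$. If $\alpha>1$ and $p$ has at most $k$ labels, then $Z_\alpha\ge k^{1-\alpha}$ by convexity, and $W\le k$ by Chebyshev's sum inequality.

**Definition 1 (Sampler).** A sampler is a randomized procedure that takes independent draws from $p$, halts almost surely after $N$ of them, and outputs a label $Y$. Its *cost* is $\mathbb EN$. Its *error* is the total variation distance between the law of $Y$ and $q$. It is *exact* if the error is zero.

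**Definition 2 (Worst-case cost).** Consider the samplers with error at most $\epsilon$ on every $p$ with at most $k$ labels. We denote by $n_\alpha(k,\epsilon)$ the infimum of their worst-case costs over these $p$.

Only draws are counted. Computation and auxiliary randomness are free. Our samplers use labels only through equality tests, while our lower bounds hold even if the set of labels is known.

Our samplers for $\alpha>1$ take their draws at the times of a simulated Poisson process of rate $m$. Each label $x$ then arrives according to its own Poisson process of rate $\lambda_x=mp_x$, independently of the other labels. Watching until a stopping time $\tau$ costs $m\,\mathbb E\tau$ draws (Fact 1 in Appendix D).

**Definition 3 (Proportional round).** A round is a procedure that either returns a label or fails. It is *proportional* if it returns each $x$ with probability $a\,p_x^\alpha$, where $a$ may depend on $p$ but not on $x$.

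Suppose we run proportional rounds on fresh draws until one succeeds, and that this happens almost surely. Summing over the rounds shows that $\Pr[Y=x]$ is proportional to $p_x^\alpha$, so the sampler is exact. This remains true if earlier failures decide which round is run next.

For non-integer $\alpha>1$, our rounds rest on the identity
$$\lambda^\alpha=\frac{\lambda^b}{\Gamma(\gamma)}\int_0^\infty e^{-\lambda s}s^{\gamma-1}\,ds.\tag{1}$$
The part of the integral over $s>1$ is realized by waiting for an arrival until a random *deadline* $V$, where $\Pr[V>s]=s^{\gamma-1}$ for $s\ge1$.

**Case 1: Arbitrary distributions.** Each label runs a private test of its own frequency, and all tests share one stream of draws. We accept a label if it is the only one to pass. This rule introduces a bias, which we cancel exactly with two more batches.

**Case 2: Bounded support.** A short pilot sample estimates $Z_\alpha$. Labels are then accepted at their $b$-th arrival, with weights that depend on the arrival time. The weights occasionally sum to more than one. We repair the resulting error by conditioning on the counts.

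**Case 3: High temperature.** We draw a batch of random, heavy-tailed size, discard the duplicates, and give every remaining label the same acceptance probability.

## 3 Sampling for arbitrary distributions

Let $\alpha>1$ be a non-integer, so that $b\ge2$ and $0<\gamma<1$. Put $M=2(2b)^b$.

**Algorithm 1: $\mathrm{Flag}(m)$**

1. Draw at rate $m$ during the time interval $[0,1]$.
2. Independently for each label, seen $n$ times, choose
   - a *short test* with probability $(n)_b\,\mathbf 1\{n<2b\}/M$,
   - a *long test* with probability $\gamma\,(n)_{b-1}\mathbf 1\{n<2b-1\}/M$,
   - no test otherwise.
3. Let $T$ be the wait from time $1$ to the label's next arrival. A short test passes if $T>U^{1/\gamma}$, for a private uniform $U\in[0,1]$. A long test passes if $1<T<V$, for a private deadline $V$.
4. Keep drawing until all tests are decided. Return the set of labels that passed.

The two probabilities in step 2 sum to at most one. Both vanish for unseen labels, so only finitely many tests are run.

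**Algorithm 2: Exact sampling from $q$**

1. Set $m=1/8$.
2. Let $A$ and $A'$ be the outputs of two independent runs of $\mathrm{Flag}(m)$.
3. Take $\mathrm{Poi}(m)$ fresh draws. Let $B$ be the set of labels that appear at least $b$ times among them.
4. If $A=\{x\}$ for some $x$, and $x\notin A'$ and $B\subseteq\{x\}$, return $x$.
5. If $A=B=\emptyset$, double $m$ and go to step 2. Otherwise go to step 1.

Theorem 1 bounds the cost of this sampler. Theorem 2 shows that the bound cannot be improved by more than a constant, even by a sampler tuned to one instance. All proofs are in the appendix.

**Theorem 1.** *Let $\alpha>1$ be a non-integer. For every $p$, Algorithm 2 halts almost surely, is exact, and has cost at most $C_\alpha W$.*

**Theorem 2.** *Let $\alpha>1$, and let $p$ have at least two labels. Suppose a sampler is exact on every distribution with the same support as $p$. Then, under $p$, every label $x$ satisfies*
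$$\mathbb E[N\mid Y=x]\ \ge\ \frac{\gamma+\alpha q_x}{p_x}.$$
*In particular, $\mathbb EN\ge\gamma W$.*

For $1<\alpha<2$, it follows that exact sampling has finite cost precisely when $\sum_xp_x^{\alpha-1}<\infty$. At temperature $0.7$, for example, the cost is infinite on the Zipf law $p_i\propto i^{-2}$.

## 4 Pilot-based sampling

We now assume that $p$ has at most $k$ labels, with $\alpha>1$ still a non-integer. We compute an estimate from a first sample and use it to set acceptance probabilities for a second. Heidari, Kushagra and Ilyas [6] use this two-stage scheme for approximately uniform sampling from the support, which is the case $\alpha=0$. We add a third stage that makes the output exact. It conditions on the counts, a device also used for Bernoulli factories in [7, 8].

Fix $R\ge2$, let $\eta=R^{-\alpha}$, and draw at rate $m=Rk$ from time $-\eta$ onward. For each label $x$, let

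- $y_x$, $n_x$ and $t_x$ be its numbers of arrivals in $[-\eta,0)$, $[0,\eta]$ and $[-\eta,1]$, respectively;
- $T_x$ be the time of its $b$-th arrival after time $0$.

Put $\kappa=\Gamma(b)/\Gamma(\gamma)$. Let $\psi(n)=n!/\Gamma(n+1-\alpha)$ for $n\ge b$, and $\psi(n)=0$ for $n<b$. Define the weights
$$w_x=\begin{cases}\eta^{-\alpha}\psi(n_x)&T_x\le\eta,\\ \kappa T_x^{-\alpha}&\eta<T_x\le1,\\0&T_x>1,\end{cases}\qquad v_x=\kappa\,\mathbf 1\{x\text{ arrives exactly }b-1\text{ times in }[0,1]\}.$$
The pilot counts determine the normalizer
$$K=\frac{1-2\eta}{\big(\sum_xg(y_x)\big)_++(\kappa+1)k},$$
where the function $g$, with $g(0)=0$, is provided by Lemma 4.

**Algorithm 3: Exact sampling with at most $k$ labels**

1. *Pilot stage.* Watch $[-\eta,0)$ and compute $K$.
2. *Main stage.* Draw a uniform $U\in[0,1]$ and watch $[0,1]$. At time $\max(\eta,T_x)$, add $Kw_x$ to a running sum, breaking ties by first appearance. If this makes the sum exceed $U$, stop and return $x$.
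3. *Repair stage.* If time $1$ is reached, the count vector $t=(t_x)$ is known. Let $F_x(t)=\Pr[\text{step 2 returns }x\mid t]$ and $F(t)=\sum_xF_x(t)$. Take at most one of the following actions.
   - With probability $\dfrac{\mathbb E[Kw_x\mid t]-F_x(t)}{1-F(t)}$, return $x$.
   - With probability $\dfrac{\mathbb E[Kv_x\mid t]}{1-F(t)}$, run a *late test* on $x$. That is, draw a deadline $V$, and return $x$ as soon as it arrives in $(1,V)$.
4. If nothing was returned, run Algorithm 2.

Given $t$, the arrival times are independent and uniform on $[-\eta,1]$. The quantities in step 3 therefore do not depend on $p$. We prove that they are valid probabilities when $k$ is large.

**Theorem 3.** *Let $\alpha>1$ be a non-integer, $R\ge2$ and $k\ge k_0(\alpha,R)$. On every $p$ with at most $k$ labels, Algorithm 3 is exact and has cost at most $\gamma W+C_\alpha R^{1-\alpha}k$.*

Letting $R$ grow slowly with $k$ gives cost $\gamma W+o(k)$, uniformly in $p$. This matches Theorem 2 up to $o(k)$. The next theorem shows that the worst-case constant survives when a small error is allowed.

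**Theorem 4.** *Let $\alpha>1$ be a non-integer. For every sequence $\epsilon_k\to0$, including $\epsilon_k=0$,*
$$n_\alpha(k,\epsilon_k)=(\lceil\alpha\rceil-\alpha+o(1))\,k .$$

The cost per label is thus a sawtooth function of $\alpha$. It falls to zero as $\alpha$ rises to an integer, and it jumps back to one just above that integer.

## 5 Sampling under a high temperature

Let $0<\alpha<1$, so that $\gamma=1-\alpha$. In view of Observation 1, we assume that $p$ has at most $k$ labels. Let $J\ge1$ have the Sibuya distribution, $\Pr[J>j]=\prod_{i=1}^j(1-\alpha/i)$. The algorithm below combines the known factory for $p^\alpha$ [4] with a Bernoulli race [9], in a form that needs no list of the labels. The main new statement in this section is the lower bound.

**Algorithm 4: Sampling from the distinct labels**

1. Draw $J$, take $J$ draws from $p$, and let $D$ be the set of distinct labels among them.
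2. With probability $|D|/k$, return a uniform element of $D$. Otherwise go to step 1.

If this would require more than $t=\lceil(k/(\gamma\epsilon))^{1/\alpha}\rceil$ draws in total, stop after $t$ draws and return the first label drawn.

**Theorem 5.** *Let $0<\alpha<1$, $k\ge2$ and $0<\epsilon\le\epsilon_0(\alpha)$. Then*
$$n_\alpha(k,\epsilon)=\Theta_\alpha\big(k^{1/\alpha}\epsilon^{1-1/\alpha}\big),$$
*and Algorithm 4 attains this order. In particular, $n_\alpha(k,0)=\infty$.*

## 6 Conclusion and Open Problems

Together with the integer case [2], these results give the optimal order of the cost of sampling at every temperature. Below temperature one, the bounds for exact sampling are optimal instance by instance.

Several questions remain. Our constant $C_\alpha$ grows quickly with $\alpha$, and we do not know whether the leading constant $\lceil\alpha\rceil-\alpha$ is attainable without a support bound. We do not claim that Algorithm 3 is computationally efficient, and our proof gives no explicit rate for its $o(k)$ term. We also leave open the leading constant when the error is fixed.

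## 7 Broader Impact

This work is theoretical. Its practical message is that, when a generator has many outputs and exposes only samples, a temperature that is the reciprocal of an integer can be far cheaper than the temperatures near it.

# Appendix

## A Sampling for arbitrary distributions

Put $c=\Gamma(1+\gamma)/M\le1$ and $h_x=\Pr[\mathrm{Poi}(\lambda_x)<b]$. Let $u=m\|p\|_\alpha$, so that $\sum_x\lambda_x^\alpha=u^\alpha$.

**Lemma 1.** *The output of $\mathrm{Flag}(m)$ contains each label $x$ independently with probability $f_x=c\lambda_x^\alpha h_x$. The expected number of draws is at most $2m+u^\alpha W$.*

*Proof.* The outcome for $x$ depends only on its own arrivals and private randomness. This gives independence.

Write $\lambda=\lambda_x$. For $n\sim\mathrm{Poi}(\lambda)$,
$$\mathbb E\big[(n)_j\mathbf 1\{n<b+j\}\big]=\sum_{n=j}^{b+j-1}\frac{e^{-\lambda}\lambda^n}{(n-j)!}=\lambda^jh_x .$$
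So a short test is chosen with probability $\lambda^bh_x/M$, and a long test with probability $\gamma\lambda^{b-1}h_x/M$. The wait $T$ is exponential with rate $\lambda$ and independent of $n$. The two tests therefore pass with probabilities
$$\gamma\int_0^1e^{-\lambda s}s^{\gamma-1}ds\qquad\text{and}\qquad\lambda\int_1^\infty e^{-\lambda s}s^{\gamma-1}ds .$$
Adding the two contributions and using (1) gives $f_x=\gamma\Gamma(\gamma)\lambda^\alpha h_x/M=c\lambda^\alpha h_x$.

All short tests are decided by time $2$. The total duration is thus at most $2+\sum(\min(T,V)-1)_+$, where the sum is over the long tests. The expected contribution of $x$ to this sum is
$$\frac{\gamma\lambda^{b-1}h_x}{M}\int_1^\infty e^{-\lambda s}s^{\gamma-1}ds\le c\lambda^{\alpha-1}.$$
Multiply by $m$ and use $m\sum_x\lambda_x^{\alpha-1}=m^\alpha Z_{\alpha-1}=u^\alpha W$. ∎

**Lemma 2.** *Let $G=\Pr[A=B=\emptyset]$. Steps 2–4 of Algorithm 2 return $x$ with probability $cG\lambda_x^\alpha$. Moreover,*
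$$1-2u^\alpha\le G\le\frac1{cu^\alpha}.$$

*Proof.* By independence, $G=\prod_y(1-f_y)h_y$. The probability of returning $x$ is
$$\Big(f_x\prod_{y\ne x}(1-f_y)\Big)(1-f_x)\prod_{y\ne x}h_y=\frac{f_x}{h_x}\,G=cG\lambda_x^\alpha .$$
These probabilities sum to $cGu^\alpha$, which must be at most one. This is the upper bound.

For the lower bound, note that $f_y\le\lambda_y^\alpha$ and $1-h_y\le\min(1,\lambda_y^b)\le\lambda_y^\alpha$. A union bound gives $1-G\le2u^\alpha$. ∎

**Proof of Theorem 1.** Call the rounds between two consecutive visits to step 1 a *pass*. Round $j\ge0$ of a pass has $m_j=2^j/8$. Let $u_j$ and $G_j$ be the corresponding values of $u$ and $G$. Then $u_0\le1/8$ and $u_{j+1}=2u_j$. Round $j$ is reached with probability $r_j=\prod_{i<j}G_i$.

*Success probability of a pass.* Let $\ell$ be the last index with $u_\ell\le1/8$, so that $u_\ell>1/16$. By Lemma 2,
$$\prod_{i\le\ell}G_i\ge1-2\sum_{i\le\ell}u_i^\alpha\ge1-2\sum_{i\le \ell}u_i\ge1-4u_\ell\ge\frac12 .$$
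The pass therefore returns a label in round $\ell$ with probability $r_\ell\,cG_\ell u_\ell^\alpha\ge c\,16^{-\alpha}/2$.

*Cost of a pass.* We have $m_j=u_j/\|p\|_\alpha\le u_jW$. By Lemma 1, round $j$ costs at most
$$5m_j+2u_j^\alpha W\le(5u_j+2u_j^\alpha)W .$$
The rounds with $u_j\le1$ thus cost at most $14W$ in total. If $u_j>1$, then $j\ge2$, and Lemma 2 gives
$$r_j\le G_{j-1}G_{j-2}\le8^\alpha c^{-2}u_j^{-2\alpha}.$$
These rounds contribute at most $7\cdot8^\alpha c^{-2}W\sum_{u_j>1}u_j^{-\alpha}\le14\cdot8^\alpha c^{-2}W$.

*Conclusion.* Each round is almost surely finite, and $r_j\to0$. So each pass is almost surely finite, even when $W=\infty$. The passes are independent and identically distributed, and each succeeds with probability at least $c\,16^{-\alpha}/2$. Hence the algorithm halts almost surely, and Wald's identity bounds its cost by $C_\alpha W$. It is exact because every round is proportional, by Lemma 2. ∎

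**Proof of Theorem 2.** We use a change of measure, as in the sequential information inequality that Mendo [4] applies to a single coin. The additional ingredient is that counts are integers.

Fix $x$. For $z>0$, multiply $p_x$ by $z$ and renormalize by $D_z=1+(z-1)p_x$. The new distribution has the same support as $p$, and its target gives $x$ probability $z^\alpha q_x/(1+(z^\alpha-1)q_x)$.

Let $N_x$ be the number of draws equal to $x$. The likelihood ratio of a halted run is $z^{N_x}D_z^{-N}$. Exactness on both distributions gives, with expectations under $p$,
$$\mathbb E\big[z^{N_x}D_z^{-N}\,\big|\,Y=x\big]=\frac{z^\alpha}{1+(z^\alpha-1)q_x}.\tag{2}$$

First let $z\to0$. Since $D_z\le1$, the left side is at least $z^j\Pr[N_x=j\mid Y=x]$ for every $j$. Since $q_x<1$, the right side is $O(z^\alpha)$. So $\Pr[N_x=j\mid Y=x]=0$ for all $j<\alpha$. Thus $N_x\ge b$ almost surely on the event $Y=x$.

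Now let $z>1$ and $\nu=\mathbb E[N\mid Y=x]$, which we may assume is finite. By Jensen's inequality, the left side of (2) is at least $z^bD_z^{-\nu}$. Taking logarithms,
$$\nu\ln D_z\ge\gamma\ln z+\ln\big(1+(z^\alpha-1)q_x\big).$$
Divide by $z-1$ and let $z\downarrow1$ to get $\nu p_x\ge\gamma+\alpha q_x$. Averaging over $x\sim q$ gives $\mathbb EN\ge\gamma\sum_xq_x/p_x=\gamma W$. ∎

## B Pilot-based sampling

Here $\lambda_x=Rkp_x$, so that $\sum_x\lambda_x^\alpha\ge R^\alpha k=k/\eta$. A late test on $x$ passes with probability
$$\sigma_x=\lambda_x\int_1^\infty e^{-\lambda_x(s-1)}s^{\gamma-1}ds,$$
and its expected duration is $\sigma_x/\lambda_x$. Let $\xi$ be a Gamma variable with shape $\gamma$ and rate $1$.

**Lemma 3.** *We have*
$$\mathbb Ew_x=\lambda_x^\alpha\Pr[\xi\le\lambda_x],\qquad\sigma_x\,\mathbb Ev_x=\lambda_x^\alpha\Pr[\xi>\lambda_x].$$
*Moreover, $\mathbb E[w_x\mid t]=\varphi(t_x)$, where $\varphi(n)=\mathbb E\,\psi\big(\mathrm{Bin}(n,1/(1+\eta))\big)$.*

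*Proof.* Let $w_x^*=\kappa T_x^{-\alpha}\mathbf 1\{T_x\le1\}$. Suppose $x$ has exactly $n\ge b$ arrivals in $[0,s]$, where $s\le1$. Then $T_x/s$ has the $\mathrm{Beta}(b,n-b+1)$ law. The conditional mean of $w_x^*$ is therefore
$$\kappa s^{-\alpha}\,\frac{\Gamma(b-\alpha)\,n!}{\Gamma(b)\,\Gamma(n+1-\alpha)}=s^{-\alpha}\psi(n).$$

With $s=\eta$, this says that $w_x$ is the conditional expectation of $w_x^*$ given $n_x$ and the arrivals outside $[0,\eta]$. So $w_x$ and $w_x^*$ have the same mean given $t$. With $s=1$, we find that this mean is $\varphi(t_x)$.

The density of $T_x$ is $\lambda_x^bs^{b-1}e^{-\lambda_xs}/\Gamma(b)$. Hence
$$\mathbb Ew_x=\mathbb Ew^*_x=\frac{\lambda_x^b}{\Gamma(\gamma)}\int_0^1e^{-\lambda_xs}s^{\gamma-1}ds=\lambda_x^\alpha\Pr[\xi\le\lambda_x].$$
Finally, $\mathbb Ev_x=\lambda_x^{b-1}e^{-\lambda_x}/\Gamma(\gamma)$. Multiplying by $\sigma_x$ gives the same integral expression over $(1,\infty)$. ∎

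The next lemma is a finite-population counterpart of the fact that $Z_\alpha$ can be estimated from $o(k)$ draws [5]. Exactness requires part (i) to hold for *every* count vector.

**Lemma 4.** *There is a function $g$ with $g(0)=0$, depending only on $\alpha$ and $R$, such that the following hold for $k\ge k_0(\alpha,R)$.*

*(i) For every count vector $t$ with at most $k$ nonzero entries, $\mathbb E\big[K\sum_x(w_x+v_x)\,\big|\,t\big]\le1$.*

*(ii) For every $p$ with at most $k$ labels, $\mathbb E\big(1-K\sum_xw_x\big)_+\le C_\alpha\eta$.*

*Proof.* In this proof, the positive constants $C'$ and $c'$ may depend on $\alpha$ and $R$.

*Choice of $g$.* The function $\psi$ is nondecreasing, and $\psi(n)\sim n^\alpha$. Hence $\varphi(n)\sim(n/(1+\eta))^\alpha$. Also $\varphi(n)\ge\mathbb E\psi(\mathrm{Bin}(n,1/2))$, so there is a constant $c_\alpha$, independent of $R$, with
$$\varphi(n)+1\ge c_\alpha n^\alpha\quad\text{for all }n.\tag{3}$$

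Let $\theta=\eta/(1+\eta)$, so that $y_x\sim\mathrm{Bin}(t_x,\theta)$ given $t$. Put $g_0(j)=(j/\eta)^\alpha$. The sequence
$$n^{-\alpha}\big(\varphi(n)-\mathbb Eg_0(\mathrm{Bin}(n,\theta))\big),\qquad n\ge1,$$
tends to zero. We claim that the sequences $e_j(n)=n^{-\alpha}\Pr[\mathrm{Bin}(n,\theta)=j]$, for $j\ge1$, span a dense subspace of the null sequences under the supremum norm.

Suppose $\mu\in\ell^1$ annihilates every $e_j$. The function $H(z)=\sum_{n\ge1}\mu_nn^{-\alpha}z^n$ is analytic in the unit disc, and
$$H^{(j)}(1-\theta)=j!\,\theta^{-j}\sum_n\mu_ne_j(n)=0\quad\text{for all }j\ge1 .$$
So $H$ is constant and $\mu=0$. The claim follows from Fact 3.

We can therefore change $g_0$ at finitely many points $j\ge1$ to obtain $g$ with
$$\big|\mathbb Eg(\mathrm{Bin}(n,\theta))-\varphi(n)\big|\le\frac\eta4c_\alpha n^\alpha\le\frac\eta4(\varphi(n)+1)\quad\text{for all }n\ge0.\tag{4}$$

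*Concentration given $t$.* Fix $t$, and put
$$S=\sum_xw_x,\qquad\hat S=\sum_xg(y_x),\qquad S'=S+(\kappa+1)k,\qquad\Lambda=k+\sum_x\varphi(t_x).$$
By (3), $\Lambda\ge c_\alpha\sum_xt_x^\alpha$. By (4) and Lemma 3, the conditional means of $S$ and $\hat S$ differ by at most $\eta\Lambda/4$.

Moving one arrival of $x$ changes $g(y_x)$ by at most $C't_x^{\alpha-1}$. The same holds for $w_x$. Indeed, $\psi(n+1)-\psi(n)=\alpha\psi(n)/(n+1-\alpha)$ for $n\ge b$, and $w_x\le C'$ whenever $n_x\le b$. Over all arrivals, the squares of these bounds sum to at most
$$C'\sum_xt_x^{2\alpha-1}\le C'\Big(\sum_xt_x^\alpha\Big)^{2-1/\alpha}\le C'\Lambda^{2-1/\alpha}.$$

Let $\mathcal E$ be the event that $S$ and $\hat S$ are both within $\eta\Lambda/4$ of their conditional means. By Fact 2,
$$\Pr[\mathcal E^c\mid t]\le4\exp(-c'\Lambda^{1/\alpha}).$$
On $\mathcal E$ we have $S+k\ge3\Lambda/4$ and $|\hat S_+-S|\le3\eta\Lambda/4\le\eta S'$. The denominator of $K$ then lies between $(1-\eta)S'$ and $(1+\eta)S'$, and so
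$$1-3\eta\le KS'\le1-\eta\quad\text{on }\mathcal E.\tag{5}$$

*Part (i).* We always have $K\le1$ and $\sum_x(w_x+v_x)\le S'\le C'\Lambda$. Hence
$$\mathbb E[KS'\mid t]\le1-\eta+4C'\Lambda\exp(-c'\Lambda^{1/\alpha}).$$
Since $\Lambda\ge k$, this is at most one for large $k$, uniformly in $t$.

*Part (ii).* On $\mathcal E$, (5) gives
$$1-KS\le3\eta+\frac{(\kappa+1)k}{S'}\le3\eta+\frac{4(\kappa+1)k}{3\Lambda}.$$
The total count $\sum_xt_x$ is Poisson with mean $(1+\eta)Rk$. It is thus at least $Rk$ with probability $1-o(1)$. In that case convexity gives $\sum_xt_x^\alpha\ge kR^\alpha$, so $\Lambda\ge c_\alpha k/\eta$. Hence $1-KS\le C_\alpha\eta$ outside an event whose probability tends to zero uniformly in $p$. For large $k$, that probability is at most $\eta$. ∎

**Proof of Theorem 3.** *Validity.* Given all arrival times, step 2 returns $x$ with probability at most $Kw_x$. It returns some label with probability $\min(1,K\sum_xw_x)$. In particular $F_x(t)\le\mathbb E[Kw_x\mid t]$, so the numbers in step 3 are nonnegative. By Lemma 4(i), they sum to at most one. If $F(t)=1$, then step 3 is reached with conditional probability zero.

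*Exactness.* Given $t$, step 3 is reached with probability $1-F(t)$. So, given $t$, steps 2 and 3 together return $x$ without a test with probability $\mathbb E[Kw_x\mid t]$. They run a late test on $x$ with probability $\mathbb E[Kv_x\mid t]$.

The normalizer $K$ is independent of the arrivals after time $0$. By Lemma 3, steps 1–3 therefore return $x$ with probability
$$\mathbb EK\cdot(\mathbb Ew_x+\sigma_x\mathbb Ev_x)=\mathbb EK\cdot\lambda_x^\alpha .$$
These steps form a proportional round, and step 4 is exact. So Algorithm 3 is exact. Summing over $x$ also gives
$$\mathbb EK\le\frac1{\sum_x\lambda_x^\alpha}\le\frac\eta k.\tag{6}$$

*Cost.* One unit of time costs $Rk$ draws. There are four contributions.

1. The interval $[-\eta,\eta]$ costs $2\eta Rk$.

2. Step 2 may return a label $x$ at a time $T_x>\eta$. We have $\mathbb E[\kappa T_x^{1-\alpha}]=\gamma\lambda_x^{\alpha-1}$. By (6), these runs contribute at most
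$$Rk\cdot\mathbb EK\sum_x\mathbb E[\kappa T_x^{1-\alpha}]\le\gamma\,Rk\,\frac{\sum_x\lambda_x^{\alpha-1}}{\sum_x\lambda_x^\alpha}=\gamma W .$$

3. Step 2 returns nothing with probability at most $C_\alpha\eta$, by Lemma 4(ii). In that case we watch until time $1$ and may run Algorithm 2, whose cost is at most $C_\alpha W\le C_\alpha k$. The contribution is at most $C_\alpha\eta Rk$.

4. By Lemma 3, Markov's inequality and (6), the late tests contribute
$$Rk\cdot\mathbb EK\sum_x\lambda_x^{\alpha-1}\Pr[\xi>\lambda_x]\le Rk\cdot\frac\eta k\cdot k\,\mathbb E\xi^{\alpha-1}\le C_\alpha\eta Rk .$$

Since $\eta R=R^{1-\alpha}$, the theorem follows. ∎

**Proof of Theorem 4.** The upper bound follows from Theorem 3 and $W\le k$. For the lower bound, consider samplers with error at most $\epsilon_k$ and finite worst-case cost $L_k$.

Fix $0<s<1<r$ and $0<\zeta<1/2$. Let $\pi$ put masses $\zeta$, $1-2\zeta$ and $\zeta$ on $s$, $1$ and $r$. Write $M_a$ for its $a$-th moment. Draw $z_1,\dots,z_k$ independently from $\pi$, and feed the sampler the merged arrivals of independent Poisson processes with these rates. The sampler then sees independent draws from $p_x=z_x/\sum_yz_y$.

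Let $\tau$ be the time of the last draw. Given the rates, its mean is at most $L_k/\sum_yz_y$. By the law of large numbers and bounded convergence,
$$\mathbb E\tau\le(1+o(1))\,\frac{L_k}{kM_1}.\tag{7}$$

For $z\in\{s,1,r\}$, let $a(z)=\sum_x\Pr[Y=x\mid z_x=z]$. Then $\pi(z)a(z)$ is the probability that the output has rate $z$. This is within $\epsilon_k$ of the expected $q$-mass of the labels with rate $z$, which tends to $\pi(z)z^\alpha/M_\alpha$. Hence $a(z)\to z^\alpha/M_\alpha$.

Let $N_x$ be the number of draws equal to $x$. Define a probability measure on pairs $(n,\tau)$ by
$$\mu(\cdot)=\frac1{a(1)}\sum_x\Pr\big[Y=x,\ (N_x,\tau)\in\cdot\ \big|\ z_x=1\big].$$
Changing $z_x$ from $1$ to $z$ multiplies the density of a halted run by $z^{N_x}e^{(1-z)\tau}$. The other rates are independent of $z_x$. Therefore
$$\mathbb E_\mu\big[z^ne^{(1-z)\tau}\big]=\frac{a(z)}{a(1)}=z^\alpha+o(1)\qquad\text{for }z\in\{s,r\}.$$

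Taking $z=s$ gives $s^{b-1}\mu(n<b)\le s^\alpha+o(1)$. It follows that
$$\mathbb E_\mu\min(n,b)\ge b(1-s^{1-\gamma})-o(1).$$
Taking $z=r$ and applying Jensen's inequality gives
$$\mathbb E_\mu[\min(n,b)]\ln r-(r-1)\,\mathbb E_\mu\tau\le\alpha\ln r+o(1).$$
Together these imply
$$\mathbb E_\mu\tau\ge(\gamma-bs^{1-\gamma})\frac{\ln r}{r-1}-o(1).$$

Restricting to the runs whose output has rate $1$ gives $\mathbb E\tau\ge(1-2\zeta)\,a(1)\,\mathbb E_\mu\tau$. With (7), we obtain
$$\liminf_{k\to\infty}\frac{L_k}k\ge\frac{(1-2\zeta)M_1}{M_\alpha}\,(\gamma-bs^{1-\gamma})\,\frac{\ln r}{r-1}.$$
Let $\zeta\to0$, and then $s\to0$ and $r\to1$. The right side tends to $\gamma$. ∎

## C Sampling under a high temperature

**Proof of Observation 1.** Let $p$ be the point mass at a label $x$. A sampler with error at most $\epsilon<1/2$ halts and outputs $x$ within $t$ draws with probability greater than $1/2$, for some finite $t$.

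Let $p'$ keep mass $1-\delta$ on $x$ and spread mass $\delta$ evenly over $n$ other labels. If $\delta$ is small enough in terms of $t$ and that probability, the sampler still outputs $x$ with probability greater than $1/2$ under $p'$, for every $n$. But the target of $p'$ gives $x$ probability at most $\delta^{-\alpha}n^{\alpha-1}$, which tends to zero as $n\to\infty$. The error on $p'$ thus exceeds $\epsilon$ for large $n$. ∎

**Proof of Theorem 5.** *Upper bound.* The binomial series gives $\mathbb Ez^J=1-(1-z)^\alpha$. Hence
$$\Pr[x\in D]=1-\mathbb E(1-p_x)^J=p_x^\alpha .$$
A round therefore returns $x$ with probability $p_x^\alpha/k$. It succeeds with probability $Z_\alpha/k\ge1/k$. Without the cap $t$, the sampler is exact and uses at most $k$ rounds in expectation. Let $N$ be its number of draws.

Since $\Pr[J>j]\le(j+1)^{-\alpha}$, we have $\mathbb E\min(J,t)\le t^\gamma/\gamma$. By Wald's identity and the choice of $t$,
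$$\mathbb E\min(N,t)\le kt^\gamma/\gamma\le\epsilon t .$$
So the cap takes effect with probability at most $\epsilon$, which bounds the error. The cost is at most $\epsilon t=O_\alpha(k^{1/\alpha}\epsilon^{1-1/\alpha})$.

*Lower bound.* Put $d=2-2^{(1+\alpha)/2}>0$ and $\epsilon_0=d^2/480$. Let $\delta=60\epsilon/d$, so that $\delta\le d/8$. Define $\rho$ by $(k-1)\rho^\alpha=\delta$.

Give one label rate $1$. Give each of the other $k-1$ labels, which we call *light*, the rate $z_x\rho$, where the $z_x$ are independent and uniform on $\{0,1,2\}$. Feed the sampler the merged arrivals, and let $\tau$ be the time of its last draw. The total rate is at least one, so $\mathbb EN\ge\mathbb E\tau$.

Let $\beta=(\gamma\ln2)/2$ and $t_0=\beta/\rho$. Define
$$a(z)=\sum_{x\text{ light}}\Pr[Y=x,\ \tau\le t_0\mid z_x=z].$$
Given the number $j$ of arrivals of $x$ in $[0,t_0]$, the probability of this event does not depend on $z_x$. Hence $a(z)=e^{-\beta z}\sum_ja_j(\beta z)^j/j!$ with bounded coefficients $a_j\ge0$. The series is convex in $z\ge0$, which gives
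$$2a(1)\le e^{-\beta}a(0)+e^\beta a(2).\tag{8}$$

A light label has target probability between $(1-2\delta)(z_x\rho)^\alpha$ and $(z_x\rho)^\alpha$. Also, $a(z)/3$ is the probability that $\tau\le t_0$ and the output is a light label with $z_x=z$. With $\Delta=3(\epsilon+\Pr[\tau>t_0])$, we therefore have
$$a(0)\le\Delta,\qquad a(1)\ge\delta(1-2\delta)-\Delta,\qquad a(2)\le2^\alpha\delta+\Delta .$$

Substitute these bounds in (8). Since $e^\beta2^\alpha=2-d$ and $e^\beta\le2$, we get $\delta(d-4\delta)\le5\Delta$. Thus $\Delta\ge d\delta/10=6\epsilon$, and so $\Pr[\tau>t_0]\ge\epsilon$. Averaged over the rates, the cost is at least
$$\epsilon t_0=\epsilon\beta\Big(\frac{(k-1)d}{60\epsilon}\Big)^{1/\alpha}=\Omega_\alpha\big(k^{1/\alpha}\epsilon^{1-1/\alpha}\big).$$
Letting $\epsilon\to0$ gives $n_\alpha(k,0)=\infty$. ∎

## D Classical theorems and results

**Fact 1 (Optional stopping).** If $\tau$ is a possibly randomized stopping time for a Poisson process of rate $m$ started at time $0$, then the expected number of arrivals up to $\tau$ is $m\,\mathbb E\tau$.

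**Fact 2 (McDiarmid [10]).** Let $f$ be a function of independent random variables, and suppose that changing the $i$-th variable changes $f$ by at most $d_i$. Then $\Pr[|f-\mathbb Ef|>s]\le2\exp(-2s^2/\sum_id_i^2)$.

**Fact 3 (Hahn–Banach).** A linear subspace of the null sequences is dense in the supremum norm if the only $\mu\in\ell^1$ that annihilates it is $\mu=0$.

## References

[1] C. Shao, D. Li, F. Meng and J. Zhou. Continuous autoregressive language models. arXiv:2510.27688, 2025.

[2] Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.

[3] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[4] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 2019.

[5] J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.

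[6] A. Heidari, S. Kushagra and I. F. Ilyas. On sampling from data with duplicate records. arXiv:2008.10549, 2020.

[7] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[8] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 2011.

[9] S. Dughmi, J. D. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[10] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
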